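\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\err}{\mathrm{err}}

\title{Fixed-Quota Block Assignment is either Polynomial, or NP-complete with Low-Temperature Replica Symmetry Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-in-Two Assignment, a variant of Linear Assignment with a constraint on each $2\times2$ diagonal block, is NP-complete, while the very similar One-in-Four Assignment is polynomial. Caracciolo, Fichera and Sportiello proved both facts, and argued that random instances of the two problems look statistically alike.

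In this paper we show that random instances do tell them apart, as part of a general dichotomy. Each of $n$ blocks must have exactly $r$ rows and $r$ columns matched outside the block, according to a fixed list of patterns. Random instances have independent exponential weights of mean $n$. If the list is a product of two matroids, the problem is polynomial, and with high probability it costs order $n$ to change a positive fraction of the optimum. For every other list the problem is NP-complete, and with probability arbitrarily close to one a positive fraction of the optimum can be changed at bounded cost. In this second case replica symmetry is broken at every sufficiently low temperature, in the sense that the overlap does not concentrate. The degree needed to approximate the optimal matching, with small fixed relative mean-square error, is bounded in the first case and at least of order $n$ in the second. The method also proves low-temperature replica symmetry breaking, with exponential weights, for directed tours through one city of each of $n$ pairs, and for axial 3-dimensional assignment.
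\end{abstract}

\section{Introduction}

There are two common ways to call an optimization problem hard. Complexity Theory looks at the worst instance, and separates polynomial problems from NP-complete ones. Statistical Mechanics looks at a random instance, and asks how its good solutions are arranged. They may lie in a single valley around the optimum. Or there may be several valleys, far from each other and of almost the same depth. Then two independent low-temperature samples are sometimes close and sometimes far apart, and one says that \emph{replica symmetry is broken}.

In general the two notions disagree. Random linear equations modulo 2 have a glassy phase, yet Gaussian elimination solves them~\cite{RT}. The Travelling Salesman Problem is NP-complete, yet the replica-symmetric prediction for its mean-field optimum is correct~\cite{Wastlund}. We exhibit an infinite family of assignment problems on which the two notions agree without exception, because the same combinatorial object is responsible for both.

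\subsection{Motivations and earlier work}

Caracciolo, Fichera and Sportiello~\cite{CFS} introduced One-in-Two Matching to isolate what makes the Travelling Salesman Problem harder than Assignment, and proved it NP-complete. They then asked whether this hardness shows in the statistics of random instances. Their tentative answer was negative, since their heuristic evidence applied equally to the polynomial One-in-Four variant. They proposed the study of Random One-in-Two Assignment, and of the related random tours, as further work.

For ordinary Random Assignment, Aldous~\cite{Aldous} proved \emph{asymptotic essential uniqueness}: an almost optimal matching shares almost all its entries with the optimum. He suggested using this property to classify random problems, by analogy with complexity classes. The opposite behaviour, a rearrangement of extensive size and bounded cost, is the test for replica symmetry breaking of M\'ezard and Parisi~\cite{MP}, applied numerically to tours in~\cite{SJH}. The cavity method predicts a glassy phase for multi-index matchings~\cite{MMR} and for ``locked'' constraint problems~\cite{ZM}. From these works we take the idea that hard constraints obstruct small rearrangements. Among rigorous results for sparse models, replica symmetry breaking is known for regular NAE-SAT with long clauses~\cite{NSS}. Our argument needs no large parameter other than the inverse temperature, and does not require solving the model.

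On the worst-case side, the role of the exchange axiom for constraints whose variables occur twice goes back to Feder~\cite{Feder}. Our worst-case classification is a short argument in that tradition. The main work concerns the random instances.

\subsection{Definition of Block Assignment Problems}

Fix integers $1\le r\le k$. Take a matrix with $n$ diagonal blocks, each having $k$ rows and $k$ columns, which we call its \emph{ports}. Let $\cE$ be the set of \emph{entries} $(a,b)$ whose row $a$ and column $b$ belong to different blocks. Thus $|\cE|=k^2n(n-1)$, and each entry meets two blocks. A \emph{pattern} is a set of $r$ rows and $r$ columns of a block, and $r$ is the \emph{quota}. A \emph{rule} is a non-empty set $\cF$ of patterns. It is the same for all blocks and does not depend on $n$.
\[
\begin{array}{l|l}
\multicolumn{2}{l}{\textbf{Block Assignment Problem with rule $\cF$:}}\\ \hline
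\rule{0pt}{13pt} n\text{ blocks;} & T\subseteq\cE,\text{ using each port at most once;}\\
w:\cE\to\mathbb{Z}; & \text{in every block the used ports form a pattern of }\cF;\\
C_0\in\mathbb{Z}. & C(T):=\sum_{e\in T}w_e\le C_0.
\end{array}
\]
A set $T$ satisfying the first two conditions is a \emph{solution}; it has $rn$ entries. The distance between solutions is $d(T,T')=|T\setminus T'|$.

For $k=r=1$ this is Assignment with a forbidden diagonal. For $k=2$ and $r=1$, the rule with the two patterns $\{\text{row }1,\text{column }1\}$ and $\{\text{row }2,\text{column }2\}$ is One-in-Two, and the rule with all four patterns is One-in-Four. The unused ports are those which in~\cite{CFS} are matched inside their block at no cost.

A rule is \emph{matroidal} if $\cF=\{A\cup B: A\in\cF_1,\ B\in\cF_2\}$, where $\cF_1$ and $\cF_2$ are the families of bases of a matroid on the rows and of a matroid on the columns. One-in-Four is matroidal and One-in-Two is not.

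For a function $g$ on the ports write $g(Z)=\sum_{p\in Z}g(p)$. Two patterns $X,Y\in\cF$ form a \emph{long edge} if $|X\setminus Y|\ge2$ and, for some $g$, they are the only minimizers of $g(Z)$ over $\cF$. Since all patterns have the same size, $g$ can be taken with non-negative integer values. By the theorem of Gelfand, Goresky, MacPherson and Serganova~\cite{GGMS}, a non-empty family of sets of equal size is the family of bases of a matroid if and only if it has no long edge. A matroid in which every base has $r$ rows and $r$ columns is the direct sum of its restrictions to rows and to columns. Hence \emph{a rule is non-matroidal if and only if it has a long edge}.

\subsection{Definition of the random ensemble, and statement of the results}

In a random instance the weights $w_e$ are independent exponential variables of mean $n$, so that costs are extensive. Let $T^*$ be the optimal solution, $C^*$ its cost and $x^*\in\{0,1\}^{\cE}$ its indicator vector. Let $T_Z$ be the best solution having pattern $Z$ in block~1. These minimizers are almost surely unique.

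The Gibbs measure at inverse temperature $\beta$ gives a solution $T$ the probability $e^{-\beta C(T)}/\Xi(\beta)$. We write $\av{\cdot}$ for the average over independent samples $T,T'$ from it, and $d=d(T,T')$. The joint law of the weights and the samples is $\P_\beta$. The \emph{overlap} is $1-d/(rn)$.

Finally, let $\err(D)$ be the least value of $\E\|x^*-u\|^2$ over all $\mathbb{R}^{\cE}$-valued functions $u$ which are sums of square-integrable terms, each depending on at most $D$ weights. These include the polynomials of degree $D$. The choice $u=0$ gives $\err(D)\le rn$.

All constants below may depend on the rule.

\begin{theorem}\label{th.easy}
Let $\cF$ be matroidal.
\begin{enumerate}
\item[(a)] Block Assignment with rule $\cF$ is polynomial.
\item[(b)] For every $\delta>0$ there is $\varepsilon>0$ such that, with probability tending to $1$, every solution with $d(T,T^*)\ge\delta n$ has $C(T)\ge C^*+\varepsilon n$.
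\item[(c)] For every $\delta>0$ there is $\beta_0$ such that $\P_\beta(d\ge\delta n)\to0$ for each $\beta\ge\beta_0$.
\item[(d)] For every $\eta>0$ there is $D$ such that $\err(D)\le\eta n$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th.hard}
Let $\cF$ be non-matroidal, and let $X,Y$ be a long edge.
\begin{enumerate}
\item[(a)] Block Assignment with rule $\cF$ is NP-complete, even with bounded weights.
\item[(b)] For every $\eta>0$ there are $\delta,M>0$ such that, for all large $n$, with probability at least $1-\eta$,
\[
C(T_X),\,C(T_Y)\le C^*+M\qquad\text{and}\qquad d(T_X,T_Y)>\delta n .
\]
\item[(c)] There are $\delta,c>0$ such that, for all large $n$ and all $\beta\ge1$,
\[
\P_\beta(d>\delta n)\ge\frac c\beta,\qquad
\P_\beta\Big(d\le\frac{\delta n}2\Big)\ge1-\frac{2k^2}{\delta\beta}.
\]
In particular the overlap does not concentrate, for any fixed $\beta\ge\max(1,4k^2/\delta)$.
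\item[(d)] There is $c>0$ such that $\err(cn)\ge cn$ for all large $n$.
\end{enumerate}
\end{theorem}

Thus, if $\mathrm{P}\ne\mathrm{NP}$, each of three properties of the random instance detects exactly the NP-complete rules. For One-in-Two, part (b) of Theorem~\ref{th.hard} says that reversing the binary choice in a single block, and optimizing again, typically changes a positive fraction of the whole matching. The extensions to tours and to three dimensions are in section~\ref{sec.more}.

\section{Proof of the worst-case classification}\label{sec.worst}

Let $\cF$ be matroidal. Declare a set of entries independent if their rows are distinct and, in each block, are contained in a member of $\cF_1$. This defines a matroid on $\cE$, and the columns define a second one. The solutions are their common bases, so weighted matroid intersection~\cite[ch.~41]{Schrijver} proves Theorem~\ref{th.easy}(a).

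Now let $X,Y$ be a long edge, selected by $g$. Membership in NP is clear. We reduce from One-in-Two Matching, which asks whether the One-in-Two rule has a solution within a given set of \emph{permitted} entries, and is NP-complete~\cite{CFS}.

We use two kinds of blocks. A \emph{switch} has port weights $g$. A \emph{rigid} block has port weights $0$ on $X$ and $1$ elsewhere. The weight of an entry is the sum of the weights of its two ports, plus $1$ if it is not permitted. The threshold $C_0$ is the sum over the blocks of their least pattern weight. A solution meets it exactly when it uses only permitted entries, every switch has pattern $X$ or $Y$, and every rigid block has pattern $X$. So the ports of $X$ in rigid blocks are \emph{ordinary} ports, which must always be matched.

In a switch, $X\setminus Y$ and $Y\setminus X$ have equally many rows and equally many columns. Arrange them in \emph{couples} $(p,p')$ of ports of the same type, with $p\in X\setminus Y$ and $p'\in Y\setminus X$. There are at least two couples. We have two operations.
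\begin{itemize}
\item To \emph{absorb} a couple, or a port of $X\cap Y$, join it by permitted entries to one new ordinary port of the opposite type. Permit no other entry at these ports.
\item To \emph{convert} a couple $(p,p')$, add ordinary ports $q,q'$ of the opposite type, and join $p$ only to $q'$ and $p'$ only to $q$. Then $q$ remains to be matched in state $X$, and $q'$ in state $Y$. So $(q,q')$ acts as a couple of the opposite type.
\end{itemize}
Keep two couples, converting one if necessary so as to have a couple of rows and a couple of columns. Absorb the other couples and the ports of $X\cap Y$. The resulting gadget acts as a One-in-Two block. Take one gadget for each block of the given instance, and copy its permitted entries.

Each gadget uses equally many ordinary rows and columns, since $X$ is balanced and exactly one row and one column remain to be matched. Place each of these ordinary ports in a rigid block of its own, and add two more rigid blocks. This leaves $s$ spare ordinary rows and $s$ spare ordinary columns, with $s\ge2r$. Permit all entries of $\cE$ between them. They form a bipartite graph of minimum degree at least $s-r\ge s/2$, which has a perfect matching. So the new instance is equivalent to the given one, and Theorem~\ref{th.hard}(a) follows.

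\section{Proof of replica symmetry breaking for non-matroidal rules}\label{sec.hard}

Call a block a \emph{fork} of $(T,T')$ if it meets at least four entries of the symmetric difference $T\triangle T'$. The proof compares two counts. Two samples differ in $O(n/\beta)$ entries on average. A long edge forces them to have, on average, order $n/\beta$ forks. But a small subgraph of a sparse random graph has very few forks for its size. Hence the forks must come from pairs at extensive distance.

\subsection{The size of thermal fluctuations}

\begin{lemma}\label{l.cost}
For any rule and $n\ge6$, there are two disjoint solutions, depending on the weights, of expected cost at most $7n$ each. Moreover there is a constant $c_0$ such that $\E\,\Xi(1/2)\le e^{c_0n}$, and $\E\av{C}\le c_0n$ for all $\beta\ge1$.
\end{lemma}

\begin{proof}
Fix any pattern in each block. Put the blocks on a circle, and cut it into four arcs of at most $s=\lceil n/4\rceil$ blocks. Match optimally the chosen rows of each arc to the chosen columns of the arc rotated by $s$. For the second solution rotate by $2s$. As $3s\le n$, an arc and its two rotations are disjoint. So each piece is an ordinary random assignment, whose mean cost is below $\zeta(2)n$~\cite{LW,NPS}. The construction also shows that every choice of patterns occurs in some solution.

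There are at most $|\cF|^n(rn)!$ solutions, and $\E e^{-w_e/2}\le2/n$. This bounds $\E\,\Xi(1/2)$. The mean $\av{C}$ decreases with $\beta$, and at $\beta=1$ Jensen's inequality gives
\[
e^{\av{C}/2}\le \Xi(1/2)/\Xi(1)\le\Xi(1/2)\,e^{C^*}.
\]
Take logarithms and expectations.
\end{proof}

Given $L>0$, call an entry \emph{light} if $w_e\le L$. Let $d_L$ be the number of entries of $T\triangle T'$ which are not light. The next lemma is the integration by parts familiar from spin glasses; see~\cite{Chatterjee}, and~\cite{Dyson} for a recent use in proving replica symmetry breaking. We state it in a generality which also covers section~\ref{sec.more}.

\begin{lemma}\label{l.parts}
Let the solutions be any non-empty family of subsets of a finite set $\cE$, with independent exponential weights of mean $N$. Put $\nu=|\cE|/N$, and let $\Gamma$ be the set of light entries. Then
\[
\E\av{d}\le\frac\nu\beta,\qquad
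\E\av{d_L}\le\frac{4\,\E\av{C}}{\beta L^2}.
\]
If $\E|\Gamma|\ge1$ and $\cB$ is an increasing property of $\Gamma$, then $\E[\av{d}\one_\cB]\le2\nu\sqrt{\P(\cB)}/\beta$.
\end{lemma}

\begin{proof}
Fix all weights but $w_e$, and let $m_e(t)$ be the Gibbs probability of $e\in T$ when $w_e=t$. The probability of $e\in T\setminus T'$ is $m_e(1-m_e)=-m_e'/\beta$. Therefore
\begin{equation}\label{eq.parts}
\int_t^\infty m_e(w)\big(1-m_e(w)\big)\,e^{-w/N}\frac{dw}N\le\frac{e^{-t/N}m_e(t)}{\beta N}.
\end{equation}
Taking $t=0$ and summing over $e$ gives the first bound. For the second, take $t=L$ and use
$\E[w_em_e(w_e)]\ge e^{-L/N}\frac{L^2}{2N}\,\E\,m_e(L)$,
which holds because $m_e$ is non-increasing. A further factor 2 accounts for $T'\setminus T$.

For the last bound, let $\cB_e$ be the event that $\Gamma\cup\{e\}$ has the property. It contains $\cB$ and is independent of $w_e$. So (\ref{eq.parts}) gives $\E[\av{d}\one_\cB]\le\sum_e\P(\cB_e)/(\beta N)$. Finally $\sum_e\P(\cB_e)=|\cE|\,\E[|\Gamma|\one_\cB]/\E|\Gamma|$. Apply the Cauchy--Schwarz inequality and $\E|\Gamma|^2\le2(\E|\Gamma|)^2$.
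\end{proof}

For Block Assignment, $N=n$ and $\nu\le k^2n$.

\subsection{Small rearrangements have few forks}

\begin{lemma}\label{l.few}
For every $\eta>0$ there is $\delta>0$ such that, for all large $n$ and all $\beta\ge1$,
\[
\P_\beta(\text{block $1$ is a fork, and }d\le\delta n)\le\eta/\beta .
\]
\end{lemma}

\begin{proof}
Fix $\theta,L>0$. Let $\cB$ be the event that some set of $s\le2\delta n$ blocks spans more than $(1+\theta)s$ light entries. For $\delta$ small enough in terms of $\theta$ and $L$,
\[
\P(\cB)\le\sum_{1\le s\le2\delta n}\Big(\frac{en}s\Big)^s\Big(\frac{ek^2Ls}n\Big)^{(1+\theta)s}
=\sum_{1\le s\le2\delta n}\Big[e\,(ek^2L)^{1+\theta}\Big(\frac sn\Big)^\theta\Big]^s\longrightarrow0 .
\]

View $T\triangle T'$ as a multigraph on the blocks, with $2d$ edges. Its degrees are even, because $T$ and $T'$ both meet each block $2r$ times. Let $s$ be the number of blocks of positive degree and $j$ the number of forks. Summing the degrees gives $2d\ge s+j$, and also $j\le d$. If $d\le\delta n$ and $\cB$ fails, then $2d-d_L\le(1+\theta)s$, so $j\le\theta s+d_L$. In all cases
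\[
j\,\one_{\{d\le\delta n\}}\le2\theta d+d_L+d\,\one_\cB .
\]
By Lemmas~\ref{l.cost} and~\ref{l.parts}, the right side has mean at most $\big(2\theta k^2+4c_0/L^2+o(1)\big)n/\beta$, where $o(1)$ does not depend on $\beta$. Choose $\theta$ small and $L$ large, and use the symmetry among the blocks.
\end{proof}

\subsection{Changing the pattern of a block has bounded cost}

For $Z\in\cF$, define $G(Z)$ by letting $e^{-\beta G(Z)}$ be the part of $\Xi(\beta)$ due to the solutions with pattern $Z$ in block~1. Put $\Omega=\max G-\min G$. Let $\cO$ denote the weights of the entries which do not meet block~1.

\begin{lemma}\label{l.tight}
For any rule and every $\eta>0$ there is $M$ such that $\P(\Omega>M)\le\eta$ for all $n\ge6$ and all $\beta\ge1$.
\end{lemma}

\begin{proof}
We use the fact that the rest of the system sees only which ports are taken by block~1, and not which pattern takes them. Let $\sigma$ be an ordered list of $r$ distinct columns and $r$ distinct rows outside block~1. Joining them, in order, to the rows and columns of $Z$ gives $2r$ entries, of total weight $w_Z(\sigma)$. Then
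\[
e^{-\beta G(Z)}=\sum_\sigma e^{-\beta(w_Z(\sigma)+F(\sigma))},
\]
where $e^{-\beta F(\sigma)}$ is the partition function of the possible completions. The value $F(\sigma)$, possibly $+\infty$, is a function of $\cO$ and does not depend on $Z$.

Let $F_Z(L)$ be the least $F(\sigma)$ among the lists whose $2r$ entries to $Z$ all have weight at most $L$, or $+\infty$ if there is none. Given $\cO$, it takes finitely many values and has the same law for all $Z$. Fix $\theta\in(0,1)$, put $L=4c_0/\theta$, and let $t=t(\cO)\le+\infty$ be the least value with $\P(F_Z(L)\le t\mid\cO)\ge\theta$. Then $\P(F_Z(L)<t)\le\theta$.

We amplify as Bollob\'as and Thomason do~\cite{BT}. For an integer $\lambda$, the set of entries of weight at most $\lambda L$ is distributed as the union of $\lambda$ independent copies of the set of light entries. Hence $\P(F_Z(\lambda L)>t\mid\cO)\le(1-\theta)^\lambda$, which is at most $\theta$ for $\lambda$ large.

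The total weight of the entries of $T$ at block~1 has mean $2\E\av{C}/n\le2c_0$. The number of light entries at block~1 has mean at most $2k^2L$. So, with probability at least $1-(2|\cF|+2)\theta$:
\begin{itemize}
\item $F_Z(\lambda L)\le t\le F_Z(L)$ for every $Z$;
\item the Gibbs mean of that total weight is at most $L/2$, and so the solutions using only light entries at block~1 have Gibbs probability at least $1/2$;
\item block~1 meets at most $J=2k^2L/\theta$ light entries.
\end{itemize}
These facts give $\Xi(\beta)\le2J^{2r}e^{-\beta t}$. Thus $t$ is finite, and for every $Z$
\[
t-\ln(2J^{2r})\le G(Z)\le t+2r\lambda L .
\]
Taking $\theta$ small proves the lemma.
\end{proof}

\subsection{A long edge produces many forks}

Let $h\ge0$ be a function on the ports of block~1, with sum $|h|$. Denote by $w+h$ the instance in which every entry at port $p$ is increased by $h(p)$. This adds $h(Z)$ to $G(Z)$. It changes neither $\cO$ nor the Gibbs measure conditioned on a pattern in block~1. Each port has fewer than $kn$ entries, so a comparison of densities gives, for every function $u\ge0$,
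\begin{equation}\label{eq.shift}
\E\,u(w+h)\le e^{k|h|}\,\E\,u(w).
\end{equation}

For a set $\cA$ of pairs of solutions, let $\pi(\cA)$ be its probability when $T$ and $T'$ are drawn independently from the Gibbs measure conditioned on patterns $X$ and $Y$, respectively, in block~1.

\begin{lemma}\label{l.many}
For every $M$ there is $\alpha=\alpha(M)>0$ such that, for all $n\ge6$, $\beta\ge1$ and $\cA$,
\[
\P_\beta\big(\text{block $1$ is a fork, and }(T,T')\in\cA\big)\ge\frac\alpha\beta\,\E\big[\one_{\{\Omega\le M\}}\,\pi(\cA)\big].
\]
\end{lemma}

\begin{proof}
Let $g$ select the long edge, and pick $p\in X\setminus Y$. For $|t|\le M+1$ define
\[
h_t=(2M+2)\,g+t\,\one_{\{p\}}+(M+1)\ \ge0,\qquad G_t(Z)=G(Z)+h_t(Z).
\]
Suppose $\Omega\le M$. For $Z\ne X,Y$ we have $G_t(Z)-G_t(Y)\ge-M+(2M+2)-(M+1)>0$. Also $G_t(X)-G_t(Y)=G(X)-G(Y)+t$. This is at most $1/\beta$ in absolute value for $t$ in a subinterval of length $2/\beta$. For such $t$, two samples for the instance $w+h_t$ have patterns $X$ and $Y$ with probability at least $e^{-3}|\cF|^{-2}$. In that case block~1 is a fork, since $|X\triangle Y|\ge4$, and the conditional probability of $\cA$ is $\pi(\cA)$.

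Apply (\ref{eq.shift}) with $h=h_t$, and with $u$ the Gibbs probability of the event in the statement. Averaging over $t$ gives the claim, with $\alpha^{-1}=e^3|\cF|^2(M+1)\max_te^{k|h_t|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.hard}(c)]
Take $M$ with $\P(\Omega\le M)\ge1/2$. By Lemma~\ref{l.many}, block~1 is a fork with probability at least $\alpha/(2\beta)$. Lemma~\ref{l.few} with $\eta=\alpha/4$ then gives $\P_\beta(d>\delta n)\ge\alpha/(4\beta)$. The second inequality follows from $\E\av{d}\le k^2n/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.hard}(b)]
Take $M$ with $\P(\Omega>M)\le\eta/2$. Take $\delta$ from Lemma~\ref{l.few} applied to $\alpha\eta/2$, and let $\cA=\{d\le\delta n\}$. In Lemmas~\ref{l.few} and~\ref{l.many} the factors $1/\beta$ cancel, and we get
\[
\E\max\big(\one_{\{\Omega>M\}},\,\pi(\cA)\big)\le\eta
\]
for all large $n$ and all $\beta\ge1$. Let $\beta\to\infty$ at fixed $n$. Almost surely $\Omega\to\max_ZC(T_Z)-C^*$, and $\pi(\cA)$ tends to the indicator of $d(T_X,T_Y)\le\delta n$. Fatou's lemma concludes.
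\end{proof}

For the parts (d) we use the Hoeffding decomposition $x^*=\sum_{U\subseteq\cE}x_U$. Here $x_U$ depends only on the weights in $U$, and has mean zero in each of them. The terms are orthogonal. With $\rho_U=\E\|x_U\|^2$ we have $\sum_U\rho_U=rn$ and $\err(D)=\sum_{|U|>D}\rho_U$.

\begin{proof}[Proof of Theorem~\ref{th.hard}(d)]
Apply part (b) with $\eta=1/2$. Let $h^X$ be $0$ on $X$ and $M+1$ elsewhere, and define $h^Y$ likewise. On the event of part (b), the optima of $w+h^X$ and $w+h^Y$ are $T_X$ and $T_Y$. The vector $\bar x=\E[x^*\mid\cO]$ is unaffected by the shifts. So the triangle inequality and (\ref{eq.shift}) give
\[
\delta n\le\E\|x^*(w+h^X)-x^*(w+h^Y)\|^2\le4e^{2k^2(M+1)}\,\E\|x^*-\bar x\|^2 .
\]
The last expectation is the sum of $\rho_U$ over the sets $U$ meeting block~1. A set $U$ meets at most $\min(n,2|U|)$ blocks. Averaging over the blocks, we find $c'>0$ with
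\[
c'n\le\sum_U\min(1,2|U|/n)\,\rho_U\le\err(D)+2rD
\]
for every $D$. Take $D=cn$ with $c=c'/(2r+1)$.
\end{proof}

\section{Proof of essential uniqueness for matroidal rules}\label{sec.easy}

In this section $\cF$ is matroidal. We attach a forest of shortest paths to the optimum. An almost optimal solution far from $T^*$ would have to follow long paths of this forest, and we show that such paths cover few of its nodes. (Trees attached to ordinary optimal assignments are studied, for other purposes, in~\cite{CSS}.)

\subsection{The exchange graph and its forest}

For a row $a$, let $R(a)$ be the set of $e\in T^*$ such that, if the row of $e$ is replaced by $a$, the rows of $T^*$ still form a member of $\cF_1$ in every block. If $a$ is used by $T^*$, then $R(a)$ consists of the entry using it. In general $R(a)$ is a subset of the $r$ entries of $T^*$ whose rows lie in the block of $a$. Define $Q(b)$ in the same way for a column $b$.

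The \emph{exchange graph} has the entries of $T^*$ as its nodes. For each $f=(a,b)\in\cE\setminus T^*$, each $e\in R(a)$ and each $e'\in Q(b)$, it has an arc $e\to e'$ with \emph{label} $f$ and length $w_f-w_{e'}$. We use two standard facts~\cite[chs.~39 and 41]{Schrijver}.
\begin{itemize}
\item[(F1)] A solution is optimal if and only if the exchange graph built from it has no closed walk of negative length.
\item[(F2)] For every solution $T$ there are disjoint directed cycles, covering exactly the nodes of $T^*\setminus T$, of total length $C(T)-C^*$.
\end{itemize}
The second is Brualdi's exchange theorem applied to the two matroids. It gives two bijections from $T\setminus T^*$ to $T^*\setminus T$, which send $(a,b)$ into $R(a)$ and into $Q(b)$ respectively.

Let $\phi(e)$ be the least length of a walk starting at $e$, the empty walk included. Put
\[
\psi(b)=\min_{e'\in Q(b)}\big(\phi(e')-w_{e'}\big),
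\]
and let $e(b)$ be a minimizer, whenever $Q(b)$ is not empty. The \emph{options} at a node $e$ are its outgoing arcs and the option of stopping. The \emph{slack} of an arc is $w_f-w_{e'}+\phi(e')-\phi(e)$, and that of stopping is $-\phi(e)$. Slacks are non-negative. Each node has a \emph{tight} option, that is, one of slack zero.

Almost surely no non-trivial integer combination of the weights vanishes, and we assume this. Then tight arcs form no closed walk. Moreover the tight option at a node is unique. Indeed, two tight options extend to two tight walks of length $\phi(e)$, which must use the same labels and visit the same nodes. Their first steps reach the same node, as otherwise there would be a closed tight walk. Their first labels then have equal weights, and so coincide.

Thus the tight arcs form a \emph{forest}, directed towards the nodes which stop. A node which does not stop has a parent, and we call the label of its tight arc the label of the node. We need two observations.
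\begin{itemize}
\item[(F3)] A forest arc whose label has column $b$ leads to $e(b)$. In particular, a forest path never repeats a label.
\item[(F4)] Two forest labels in the same row $a$ are equal.
\end{itemize}
For (F4), both labels minimize $w_{ab}+\psi(b)$ over the entries of that row outside $T^*$, and two minimizers would give two tight options at one node.

\subsection{Few arcs are almost tight}

The following is an isolation estimate, in the style of~\cite{BV}.

\begin{lemma}\label{l.near}
For every $\gamma>0$ there is a set $\cN$ of nodes, with $\E|\cN|\le6rk^2\gamma n$, which contains an endpoint of every arc with slack in $(0,\gamma]$.
\end{lemma}

\begin{proof}
Let $e\to e'$ be such an arc, with label $f_0=(a,b)$.

\emph{Case $e'\ne e(b)$.} Put $e'$ and $e(b)$ in $\cN$. Name them $e_1,e_2$ so that the forest path from $e_2$ avoids $e_1$. Their columns lie in the same block, and
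\[
|\phi(e_1)-w_{e_1}-\phi(e_2)+w_{e_2}|\le\gamma .
\]
To count these pairs, fix $e_1\in\cE$ and all the other weights. On the event $e_1\in T^*$, the optimum does not depend on $w_{e_1}$, and there are at most $r$ choices of $e_2$. Both $\phi(e_1)$ and $\phi(e_2)$ equal minima over walks which never enter $e_1$, and these minima do not involve $w_{e_1}$. So $w_{e_1}$ is confined to $r$ intervals of length $2\gamma$. This has probability at most $2r\gamma/n$. The case contributes at most $4rk^2\gamma n$ to $\E|\cN|$.

\emph{Case $e'=e(b)$.} Put $e$ in $\cN$. Let $P$ be the forest path from $e$. Let $P'$ be the given arc followed by the forest path from $e'$. By (F3), $P'$ uses $f_0$ only at its first step, and $P$ does not start with $f_0$. If $P$ avoids $f_0$, set $f=f_0$. Otherwise $P'$, after its first step, is a final part of $P$; then let $f$ be the first label of $P$. Either way, one of the two walks uses $f$ at its first step only, and the other avoids $f$.

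So the least length of a walk from $e$ using $f$ at its first step only, and the least length of a walk from $e$ avoiding $f$, both lie in $[\phi(e),\phi(e)+\gamma]$. Fix $f\in\cE$ and all the other weights. On the event $f\notin T^*$ the optimum is fixed, and there are at most $r$ choices of $e$. The first length is $w_f$ plus a constant, and the second is a constant. Again the probability is at most $2r\gamma/n$, and the case contributes at most $2rk^2\gamma n$.
\end{proof}

\subsection{Few nodes end a long path}

Call a node \emph{tall} if it is the end of a forest path with $\ell$ arcs.

\begin{lemma}\label{l.tall}
For every $y\in(0,1)$ there is $\ell$ such that, for all large $n$, with probability at least $3/4$ there are at most $yn$ tall nodes.
\end{lemma}

\begin{proof}
The tall nodes form a subforest. Its leaves have disjoint sets of at least $\ell$ descendants, so there are at most $rn/\ell$ leaves. Hence it has at most $rn/\ell$ roots, and at most $2rn/\ell$ tall nodes have a tall sibling. Let $S$ be the set of the other tall nodes. They have distinct parents. By (F3) and (F4), their labels have distinct rows and distinct columns. We show that, if $S$ were large, there would be too many ways of creating tall siblings.

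Let $x,z\in S$ be distinct. Let $f=(a,b)$ be the label of $x$, let $b'$ be the column of the label $f_z$ of $z$, and put $f'=(a,b')$. Call the ordered pair $(x,z)$ \emph{admissible} if:
\begin{itemize}
\item[(i)] $f'\in\cE\setminus T^*$;
\item[(ii)] the forest path from $z$ does not use the label $f$;
\item[(iii)] some forest path with $\ell$ arcs ending at $z$ does not use the label $f$;
\item[(iv)] $\phi(x)>\psi(b')$.
\end{itemize}

\emph{Upper bound on admissible pairs.} For such a pair, put $\kappa=\psi(b)-\psi(b')$ and change two weights:
\begin{equation}\label{eq.swap}
(w_f,\,w_{f'})\longmapsto(w_{f'}-\kappa,\ w_f+\kappa).
\end{equation}
This exchanges the values $w_f+\psi(b)=\phi(x)$ and $w_{f'}+\psi(b')\ge\phi(x)$. So $w_f$ does not decrease, and the new $w_{f'}$ is positive by (iv). All slacks computed with the old $\phi$ stay non-negative, and by (F1) the solution $T^*$ stays optimal.

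By (F4), $f'$ was not a forest label. Redirect the forest arcs labelled $f$ to $e(b')$, with label $f'$. The new arcs are tight, and by (ii) every path still ends at a root. So $\phi$ is unchanged, and we have obtained the forest of the new instance. In it $x$ and $z$ are siblings. They are both tall, $x$ by (F3) and $z$ by (iii).

The old forest paths from $e(b)$ and $e(b')$ use neither $f$ nor $f'$. Hence $\kappa$ can be computed in the instance with $f$ and $f'$ deleted, and is a function of the other weights. For fixed $f,f'$, the map (\ref{eq.swap}) is therefore injective, and preserves Lebesgue measure and the sum of the weights. So it preserves probability on the event where we apply it. In particular the new weights are almost surely generic, as assumed above.

It follows that the probability that $(f,f')$ comes from an admissible pair is at most the probability that $f'$ is the label of a tall node with a tall sibling. Now $(f,f')$ determines $(x,z)$, and each $f'$ shares its row with fewer than $kn$ entries $f$. Thus
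\begin{equation}\label{eq.adm}
\E\,\#\{\text{admissible pairs}\}\le2krn^2/\ell .
\end{equation}

\emph{Lower bound when $|S|\ge yn/2$.} Put $\theta=y/(8+8k^2)$. With probability tending to 1, at most $2k^2\theta n$ entries have weight at most $\theta$. For $M$ large in terms of $\theta$, a union bound over at most $4^{kn}$ choices shows that, with probability tending to 1, any $\lceil\theta n\rceil$ rows and $\lceil\theta n\rceil$ columns span an entry of weight at most $M$. Assume both events.

Consider the rows of the $\lceil\theta n\rceil$ nodes with largest $\phi$, and the columns of the $\lceil\theta n\rceil$ nodes with smallest $\phi$, taking the two sets of nodes disjoint. An entry of weight at most $M$ between them labels an arc $e\to e'$, and so $\phi(e)\le M+\phi(e')$. Hence all the other nodes have $\phi$ in one interval of length $M$.

Discard from $S$ these extreme nodes, and the nodes whose label has weight at most $\theta$. At least $yn/4-2$ nodes remain. Cut the interval into pieces of length at most $\theta$. We find $cn^2$ unordered pairs of remaining nodes with $|\phi(x)-\phi(z)|\le\theta$, where $c>0$ depends on $y$ but not on $\ell$.

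Each such pair satisfies (iv) in both orders, because $\phi(x)-\psi(b')=\phi(x)-\phi(z)+w_{f_z}$. It satisfies (ii) in at least one order, since otherwise each of the two parents would be a proper ancestor of the other. For a given $z$, condition (i) excludes at most $k+1$ nodes $x$, and (iii) at most $\ell$. So for large $n$ there are at least $cn^2/2$ admissible pairs.

By (\ref{eq.adm}), $\P(|S|\ge yn/2)\le4kr/(c\ell)+o(1)$. There are at most $|S|+3rn/\ell$ tall nodes, and a large $\ell$ completes the proof.
\end{proof}

\subsection{The cost of leaving the optimum}

\begin{proof}[Proof of Theorem~\ref{th.easy}(b) and (c)]
We may assume $\delta\le1$. Let $C(T)\le C^*+\varepsilon n$, and take the cycles of (F2). Their total slack equals their total length. So at most $\varepsilon n/\gamma+2|\cN|$ of their arcs are not tight. Every cycle contains such an arc, and a node preceded by $\ell$ tight arcs is tall. Therefore
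\[
d(T,T^*)\le\#\{\text{tall nodes}\}+\ell\,(\varepsilon n/\gamma+2|\cN|).
\]
Apply Lemma~\ref{l.tall} with $y=\delta/4$. Then choose $\gamma$ small, using Lemma~\ref{l.near}, and finally $\varepsilon$ small. With probability at least $1/2$ the right side is below $\delta n/2$.

Let $\Phi$ be the least value of $C(T)+C(T')$ over pairs of solutions at distance at least $\delta n$. One member of such a pair is at distance at least $\delta n/2$ from $T^*$. We have thus proved that
\begin{equation}\label{eq.half}
\P(\Phi-2C^*\ge\varepsilon n)\ge1/2 .
\end{equation}

Next we show that $H=C^*$ and $H=\Phi$ both have variance $o(n^2)$. Talagrand's inequality~\cite[ch.~5]{Chatterjee} states that an absolutely continuous function of independent standard Gaussians satisfies
\[
\mathrm{Var}\,H\le K\sum_i\frac{\|\partial_iH\|_2^2}{1+\ln(\|\partial_iH\|_2/\|\partial_iH\|_1)},
\]
with a universal constant $K$. Write $w_e=\frac n2(\xi_e^2+{\xi_e'}^2)$ with Gaussian $\xi_e,\xi'_e$. Let $\mu_e\in\{0,1,2\}$ be the multiplicity of $e$ in the minimizer which defines $H$. Then $\sum_i(\partial_iH)^2=2n\sum_e\mu_e^2w_e\le4nH$, and $\E H\le14n$ by Lemma~\ref{l.cost}. By the symmetry among blocks, $\P(\mu_e\ne0)\le2r/(n-1)$. Hence $\|\partial_iH\|_1\le\sqrt{2r/(n-1)}\,\|\partial_iH\|_2$, and $\mathrm{Var}\,H=O(n^2/\ln n)$.

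Together with (\ref{eq.half}), this gives $\Phi-2C^*\ge\varepsilon n/2$ with probability tending to 1. Taking $T'=T^*$ proves (b). For (c), when $\beta\ge1/2$ the Gibbs probability of $d\ge\delta n$ is at most
\[
e^{-(\beta-1/2)(\Phi-2C^*)}\,e^{C^*}\,\Xi(1/2)^2 .
\]
With probability tending to 1 we have $C^*\le8n$ and $\Xi(1/2)\le e^{(c_0+1)n}$. So the bound tends to zero when $\beta$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.easy}(d)]
Fix $\delta>0$, and take $\varepsilon$ from part (b). For an integer $D\ge2$, write $w_e=\min_{j\le D}v_{e,j}$, with independent exponentials $v_{e,j}$ of mean $Dn$. Put $w'_e=\min_{j<D}v_{e,j}$. Then $w'\ge w$, and $w'$ has the law of $\frac D{D-1}w$.

Let $T'$ be the optimum for $w'$. By the variance bound above, with probability tending to 1 its cost for $w$ is at most $C^*+8n/(D-1)$. For large $D$, part (b) gives $d(T',T^*)<\delta n$ with probability tending to 1. Let $\Pi$ be the conditional expectation given the $v_{e,j}$ with $j<D$. As $T'$ is a function of these variables, $\E\|x^*-\Pi x^*\|^2\le3\delta n$ for large $n$.

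We now use the symmetry behind the maximal correlation inequality of~\cite{DKS}. Expand $x_U$ into Hoeffding components for the variables $v_{e,j}$. Each component involves at least one variable of every entry of $U$, and no other entry. So the $\Pi x_U$ are orthogonal. By symmetry, $\E\|\Pi x_U\|^2$ is unchanged if, for each entry, we average out a uniformly chosen variable instead of the last. A component survives this with probability at most $(1-1/D)^{|U|}$. Therefore
\[
3\delta n\ge\sum_U\big(1-(1-1/D)^{|U|}\big)\rho_U\ge\tfrac12\,\err(D).
\]
Take $\delta=\eta/6$.
\end{proof}

\section{Extension to tours and to 3-Dimensional Matching}\label{sec.more}

Two further problems appear in~\cite{CFS}. The first is a directed Travelling Salesman Problem with $n$ very favourable cycles of length 2, each of which must be opened in one of two ways. Its \emph{tours} are the One-in-Two solutions which form a single cycle through the blocks. Equivalently, a tour visits exactly one city of each of $n$ pairs. The second is axial 3-dimensional assignment. Its entries are the triples in $\{1,\dots,n\}^3$, and a solution consists of $n$ triples, no two of which agree in any coordinate.

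\begin{theorem}\label{th.more}
\leavevmode
\begin{enumerate}
\item[(a)] For One-in-Two tours, with independent exponential weights of mean $n$, parts (b), (c) and (d) of Theorem~\ref{th.hard} hold.
\item[(b)] For axial 3-dimensional assignment, with independent exponential weights of mean $n^2$, there are $\delta,c>0$ such that $\P_\beta(d>\delta n)\ge c/\beta$ and $\E\av{d}\le n/\beta$ for all large $n$ and all $\beta\ge1$. So the overlap does not concentrate at any sufficiently large fixed $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following theorem of~\cite{FKNP}. Suppose that a uniformly chosen member of a family of $n$-element sets contains any given $j$ elements with probability at most $\kappa^{-j}$, for all $j$. Then, with independent uniform weights on $[0,1]$, the least weight of a member has mean $O(n/\kappa)$. For exponential weights of mean 1 the mean at most doubles: condition on all weights but one, and use $\int_0^t-\ln(1-u)\,du\le t^2$. Directed Hamiltonian cycles allow $\kappa$ of order $n$, and 3-dimensional matchings allow $\kappa$ of order $n^2$. So $\E C^*=O(n)$ in both models. Also $\E\,\Xi(1/2)=e^{O(n)}$; in the second model it is at most $(n!)^2(2/n^2)^n$. As in Lemma~\ref{l.cost}, we get $\E\av{C}\le c_0n$ for $\beta\ge1$.

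(a) Tours are solutions, they are symmetric under permutations of the blocks, and they allow both patterns in block~1. Whether a completion gives a tour depends on the list $\sigma$ of Lemma~\ref{l.tight}, and not on the pattern. Nothing else about the family of solutions was used in section~\ref{sec.hard} after Lemma~\ref{l.cost}.

(b) Apply Lemma~\ref{l.parts} with $N=n^2$ and $\nu=n$; this gives $\E\av{d}\le n/\beta$. An exact integration by parts in (\ref{eq.parts}) gives
\[
\beta\,\E\av{d}=\frac1N\sum_e\E\,m_e(0)-\frac nN .
\]
On average, at least $n/2$ entries of $T$ have weight at most $2c_0$. Their mean number is at most $(2c_0/N)\sum_e\E\,m_e(0)$. Hence $\beta\,\E\av{d}\ge n/(4c_0)-1/n$.

The $2d$ triples of $T\triangle T'$ lie in a product of three sets of size $d$. Let $\cB$ be the event that some product of three sets of size $s\le\delta n$ contains more than $7s/4$ light triples. For $\delta$ small in terms of $L$,
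\[
\P(\cB)\le\sum_{1\le s\le\delta n}\Big(\frac{en}s\Big)^{3s}\Big(\frac{eLs^2}{n^2}\Big)^{7s/4}\longrightarrow0 .
\]
Now $d\,\one_{\{d\le\delta n\}}\le4d_L+d\,\one_\cB$, which has mean at most $(16c_0/L^2+o(1))\,n/\beta$. For large $L$ this is less than half of our lower bound on $\E\av{d}$. Since $d\le n$, the claim follows.
\end{proof}

\section{Conclusion and perspectives}

We have classified the Block Assignment Problems of fixed quota by the presence of a long edge. Suitable weights turn a long edge into a One-in-Two block, which makes the problem NP-complete (section~\ref{sec.worst}). Random weights bring its two ends close to a tie often enough to break replica symmetry (section~\ref{sec.hard}). Without a long edge the problem is a matroid intersection, and its almost optimal solutions form one valley (section~\ref{sec.easy}). Section~\ref{sec.more} treats the tours proposed in~\cite{CFS}. It also establishes, in three dimensions, the low-temperature symmetry breaking predicted in~\cite{MMR}, though not the form predicted there.

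In particular, one experiment separates the two problems compared in~\cite{CFS}: impose a different pattern on one block, and optimize again. In both problems the cost of doing so is bounded in probability, by Lemma~\ref{l.tight} as $\beta\to\infty$. For One-in-Four the matching then changes in $o(n)$ entries, with high probability. For One-in-Two it typically changes in a positive fraction of them.

The results have limits. Theorem~\ref{th.hard}(d) concerns the optimal matching itself. It does not exclude efficient algorithms whose cost is within a factor $1+\varepsilon$ of the optimum, and it is not a lower bound for all polynomial-time algorithms. Theorem~\ref{th.easy}(c) excludes valleys whose distance stays extensive as the temperature goes to zero, but does not prove concentration of the overlap at a fixed temperature. It remains to decide whether the symmetry breaking in One-in-Two Assignment has one step or is continuous, and whether the dichotomy extends to rules of variable quota and to non-bipartite matchings.

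\end{document}
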